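# Uniform Boundedness of Stepping-Stone Functions and Spectral Filters in Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which powers $\alpha$ the stepping-stone function $(L_K^\alpha+\lambda^\beta I)^{-1}L_K^\alpha f_\rho$ of a bounded regression function stays bounded, uniformly in $\lambda$ and in the marginal distribution. The kernel may be any strictly positive definite Mercer kernel on an uncountable compact metric space. For every continuous spectral filter, we show that the best uniform bound is at least the total variation of an inverse Laplace transform of the filter. Equality holds when kernel interpolation has Lebesgue constant one. Consequently, no such kernel admits a uniform bound for $\alpha\ge2$ or for gradient descent, while kernels with Lebesgue constant one admit it for every $\alpha<2$. For the first-order Sobolev kernel on an interval, we also find the exact order of growth at and beyond the threshold.

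## 1. Introduction

In least squares regression, a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ comes from an unknown distribution $\rho$ on $X\times[-M,M]$, where $X$ is a compact metric space. The target is the regression function $f_\rho(x)=\int y\,d\rho(y\mid x)$. Let $K$ be a Mercer kernel, $\mathscr H_K$ its reproducing kernel Hilbert space, and $K_x=K(x,\cdot)$. Let $L_K$ be the integral operator of $K$ with respect to the marginal $\rho_X$.

To analyze regularization by $\lambda\|f\|_K^p$, Wang and Nie [1] compare the estimator with the stepping-stone function

$$f_\lambda=(L_K^\alpha+\lambda^\beta I)^{-1}L_K^\alpha f_\rho,\tag{1}$$

where $\alpha,\beta>0$ are adjustable. Their sample error estimate uses

$$\|f_\lambda\|_\infty\le\|f_\rho\|_\infty,\tag{2}$$

which is inequality (32) of [1]. The spectral argument given there proves only the $L^2$ version of (2). In $L^2$ the powers $\alpha$ are interchangeable, as observed in [1, Remark 7]. We ask whether they are also interchangeable in $L^\infty$: for which $\alpha$ can some kernel satisfy (2), even up to a constant, for all distributions?

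The answer is $\alpha\le1$ for (2) itself and $\alpha<2$ if a constant is allowed. We deduce it from a theorem on general spectral filters in the spirit of [2].

## 2. Main Result

Throughout, $K$ is strictly positive definite. For an operator, $\|\cdot\|$ always denotes its norm on $L^\infty$ of the underlying measure. A real operator has the same norm on real and on complex functions.

*Definition 1.* A *filter* is a continuous function $\varphi:[0,\infty]\to\mathbb R$ with $\varphi(0)=0$ and $\varphi(\infty)=1$. Put

$$N_K(\varphi)=\sup_{\rho_X}\ \sup_{\lambda>0}\|\varphi(L_K/\lambda)\|.\tag{3}$$

We write $N_K^0(\varphi)$ when the supremum is restricted to finitely supported marginals.

With $\varphi_\alpha(\mu)=\mu^\alpha/(1+\mu^\alpha)$, the function (1) is $\varphi_\alpha(L_K/\lambda^{\beta/\alpha})f_\rho$. Thus $\beta$ only rescales the parameter, and $N_K(\varphi_\alpha)$ is the best constant in (2). Ridge regression corresponds to $\varphi_1$, and gradient flow to $1-e^{-\mu}$.

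*Definition 2.* For a finite set $S\subset X$, let $I_Sf$ be the function in $\operatorname{span}\{K_x:x\in S\}$ that agrees with $f$ on $S$. The *Lebesgue constant* of $K$ is

$$\Lambda_K=\sup\Big\{\|I_Sf\|_\infty:\ S\text{ finite},\ \max_S|f|\le1\Big\}\in[1,\infty].$$

For a filter $\varphi$, let $\|\varphi\|_*$ be the total variation of the finite signed measure $\omega$ on $[0,\infty)$ satisfying

$$\varphi(1/z)=\int e^{-zt}\,d\omega(t),\qquad z>0.\tag{4}$$

If there is no such measure, put $\|\varphi\|_*=\infty$.

For example, $\Lambda_K=1$ for the kernel $e^{-|x-y|}$ on an interval [3]. The same holds for the Sobolev kernel $1+\min\{x,y\}$ on $[0,1]$. Its interpolants are linear between nodes, constant after the last node, and multiples of $1+x$ before the first.

The following three results are proved in Section 6.

**Theorem 3.** *Let $K$ be a strictly positive definite Mercer kernel on an uncountable compact metric space. For every filter $\varphi$,*

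$$N_K(\varphi)\ge N_K^0(\varphi)\ge\max\{\Lambda_K,\|\varphi\|_*\}.\tag{5}$$

*If $\Lambda_K=1$, then $N_K(\varphi)=\|\varphi\|_*$.*

So a filter is uniformly bounded for some such kernel exactly when it has the form (4). Moreover, a kernel with $\Lambda_K=1$ is optimal for all filters at once.

**Corollary 4.** *Under the assumptions of Theorem 3, the following hold.*

*(i) If $0<\alpha\le1$, then $N_K(\varphi_\alpha)=\Lambda_K$.*

*(ii) If $1<\alpha<2$, then $V_\alpha:=\|\varphi_\alpha\|_*$ lies in $(1,\infty)$, and $N_K(\varphi_\alpha)\ge V_\alpha$, with equality when $\Lambda_K=1$. As $\alpha\uparrow2$,*

$$V_\alpha\sim\frac{8}{\pi^2(2-\alpha)}.$$

*(iii) Let $\varphi=\varphi_\alpha$ with $\alpha\ge2$, or $\varphi(\mu)=1-e^{-\mu}$. Then there are a single marginal $\rho_X$ with full support and a continuous $f_\rho$ such that*

$$\limsup_{\lambda\to0}\|\varphi(L_K/\lambda)f_\rho\|_\infty=\infty.$$

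*In the second case, the gradient descent iterates $(I-(I-\eta L_K)^k)f_\rho$, $k\ge1$, are also unbounded in $L^\infty$, for every fixed step $\eta>0$.*

*In particular, (2) holds for all distributions and all $\lambda$ if and only if $\alpha\le1$ and $\Lambda_K=1$.*

**Theorem 5.** *Let $K(x,y)=1+\min\{x,y\}$ on $[0,1]$. As $\lambda\to0$, with constants depending only on $\alpha$,*

$$\sup_{\rho_X}\big\|(L_K^\alpha+\lambda^\alpha I)^{-1}L_K^\alpha\big\|\asymp\begin{cases}1,&0<\alpha<2,\\[2pt] \sqrt{\log(1/\lambda)},&\alpha=2,\\[2pt] \lambda^{-(1-\sin(\pi/\alpha))/2},&\alpha>2.\end{cases}\tag{6}$$

## 3. Reduction to Interpolation

For a finite measure $\nu$, let $L_\nu$ be the integral operator of $K$ on $L^2(\nu)$. The same integral defines the positive operator $T_\nu=\int K_y\otimes K_y\,d\nu(y)$ on $\mathscr H_K$. Since $L_K/\lambda=L_{\rho_X/\lambda}$, the supremum in (3) runs over all $\|\varphi(L_\nu)\|$.

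For a finite set $S$, the map $I_S$ is an orthogonal projection in $\mathscr H_K$. Put

$$K^S(x,y)=\langle K_x-I_SK_x,\;K_y-I_SK_y\rangle_K.$$

This kernel is continuous, and it is strictly positive definite on $X\setminus S$. We denote its integral operator by $L_\nu^S$.

**Lemma 6.** *Let $\nu_0$ have finite support $S$, and let $\nu$ have finite support in $X\setminus S$. For every filter $\varphi$ and every function $f$ on the union of the supports,*

$$\lim_{\tau\to\infty}\varphi(L_{\tau\nu_0+\nu})f=I_Sf+\varphi(L_\nu^S)(f-I_Sf),\tag{7}$$

*where the last term is zero on $S$. Consequently,*

$$\|\varphi(L_\nu^S)\|\le N_K^0(\varphi),\qquad \Lambda_K\le N_K^0(\varphi).\tag{8}$$

*Proof.* Identify functions on the union of the supports with the span $F$ of the corresponding $K_x$. Then $L_{\tau\nu_0+\nu}$ becomes $\tau T_{\nu_0}+T_\nu$.

Decompose $F$ orthogonally into the range of $I_S$ and the space of functions vanishing on $S$. The operator $T_{\nu_0}$ is positive definite on the first summand and zero on the second. The compression of $T_\nu$ to the second summand is $L_\nu^S$. Block inversion therefore gives

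$$(I+\tau T_{\nu_0}+T_\nu)^{-1}\longrightarrow 0\oplus(I+L_\nu^S)^{-1}.$$

Since $\varphi(\mu)$ is a continuous function of $(1+\mu)^{-1}\in[0,1]$, this proves (7).

Taking $f=0$ on $S$ gives the first bound in (8). For the second, take $\nu=\varepsilon\delta_x$ and $f(x)=0$, and let $\varepsilon\to0$. This gives $|I_Sf|\le N_K^0(\varphi)\max_S|f|$ on $S\cup\{x\}$, for each $x\notin S$. □

The next lemma rests on a known determinant expansion; see [4, 5].

**Lemma 7.** *For every finite measure $\nu$, we have $\|\varphi_1(L_\nu)\|\le\Lambda_K$.*

*Proof.* First let $\nu$ have atoms $x_1,\dots,x_n$. Let $G$ be their Gram matrix, $\Delta=\operatorname{diag}(1/\nu\{x_i\})$, and $k_x=(K(x,x_i))_i$. Then

$$\varphi_1(L_\nu)f(x)=k_x^T(G+\Delta)^{-1}f=-\frac{1}{\det(G+\Delta)}\det\begin{pmatrix}G+\Delta&f\\k_x^T&0\end{pmatrix}.$$

Expanding both determinants in the entries of $\Delta$ turns this into

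$$\frac{\sum_Sc_S\,I_Sf(x)}{\sum_Sc_S},\qquad c_S=\det G_S\prod_{x_i\notin S}\Delta_{ii}>0.$$

The sums run over all subsets of the atoms, with $I_\emptyset=0$. This convex combination is at most $\Lambda_K\|f\|_\infty$ in modulus at every $x\in X$.

For general $\nu$, we have $\varphi_1(L_\nu)f=(I+T_\nu)^{-1}\int f(y)K_y\,d\nu(y)$. Partition $X$ into small cells, move the mass of each cell to one of its points, and replace $f$ by its cell averages. As the diameters tend to zero, both the operator and the integral converge in norm, so the bound persists. □

We also need a standard fact from the sectorial functional calculus [6]. Call a function $g$ *regular* if it is holomorphic on $\mathbb C\setminus(-\infty,0]$ and satisfies $g(\zeta)=O(\min\{|\zeta|,|\zeta|^{-1}\})$ on every sector $|\arg\zeta|\le\theta<\pi$. Put $g(0)=0$ and

$$R(\zeta)=L(L-\zeta I)^{-1}.$$

**Lemma 8.** *Let $L$ be a bounded positive operator on $L^2(\nu)$ with $\|\varphi_1(sL)\|\le\Lambda$ for all $s>0$. If $g$ is regular, then $\|g(L)\|\le C$, where $C$ depends only on $g$ and $\Lambda$.*

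*Proof.* We have $\|s(L+sI)^{-1}\|\le1+\Lambda$. A Neumann series then gives $\|R(-s(1+\eta))\|\le2\Lambda$ for complex $\eta$ with $|\eta|\le1/(2+2\Lambda)$.

Hence $\|R(\zeta)\|\le2\Lambda$ on the boundary $\Gamma$ of the sector $|\arg\zeta|<\pi-1/(2+2\Lambda)$. Cauchy's formula and the spectral theorem give

$$g(L)=-\frac1{2\pi i}\int_\Gamma g(\zeta)R(\zeta)\,\frac{d\zeta}{\zeta},$$

and $\int_\Gamma|g(\zeta)|\,|d\zeta|/|\zeta|$ is finite. □

## 4. Approximate Eigenfunctions

This section contains the main construction. Assume that $X$ is uncountable and $\Lambda:=\Lambda_K<\infty$. We build measures for which the integral operator acts on exponentials almost as the integration operator $h\mapsto\int_t^\infty h$ does.

For a point $a\in X$, write $K^a$ and $L^a_\nu$ for the objects associated with $S=\{a\}$. For $y\ne a$, put

$$\ell_y(x)=\frac{K^a(x,y)}{K^a(y,y)}.$$

This is the interpolant on $\{a,y\}$ of the values $0$ and $1$, so $|\ell_y|\le\Lambda$. Fix a countable dense set $D\subset X$.

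**Lemma 9.** *There is a point $a\notin D$ with the following property. Given a finite set $O\subset D$, an open neighborhood $U$ of $a$, and $\varepsilon>0$, there is a finitely supported probability measure $\sigma$ on $D\cap U$ such that*

$$\left|\int\ell_y(x)\,d\sigma(y)-\frac{K(x,a)}{2K(a,a)}\right|\le\varepsilon,\qquad x\in O.\tag{9}$$

*Proof.* Put $n(x)=\sqrt{K(x,x)}$. Consider the countably many functions $\bar g=g/n$, where $g$ is a finite rational combination of the $K_x$ with $x\in D$.

A real function on $X$ has at most countably many strict local maxima, because each is the unique maximizer on some member of a countable base. Since $X$ is uncountable, we can choose $a\notin D$ that is not a strict local maximum of any $\bar g$.

We claim that the vector $\big(K(x,a)/(2K(a,a))\big)_{x\in O}$ lies in the closed convex hull of the bounded set

$$\{(\ell_y(x))_{x\in O}:\ y\in U\setminus\{a\}\}.$$

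If not, strict separation gives rational numbers $c_x$ such that, with $g=\sum_{x\in O}c_xK_x$,

$$\sup_{y\in U\setminus\{a\}}\ \sum_{x\in O}c_x\ell_y(x)<\frac{g(a)}{2K(a,a)}.\tag{10}$$

By the choice of $a$, there is a sequence $y\to a$ with $y\ne a$ and $\bar g(y)\ge\bar g(a)$. Put $r=K(a,y)/(n(a)n(y))$. Then $|r|<1$ and $r\to1$. Along this sequence,

$$\sum_{x\in O}c_x\ell_y(x)=\frac{\bar g(y)-r\bar g(a)}{n(y)(1-r^2)}\ \ge\ \frac{\bar g(a)}{n(y)(1+r)}\longrightarrow\frac{g(a)}{2K(a,a)}.$$

This contradicts (10) and proves the claim. Finally, $\ell_y(x)$ is continuous in $y\ne a$, so the points of an approximating convex combination can be taken in $D$. □

**Proposition 10.** *Let $a$ be as in Lemma 9, and let $z_1,\dots,z_k,\varepsilon$ be positive. There are a finitely supported measure $\nu$ on $X\setminus\{a\}$ and a function $t:\operatorname{supp}\nu\to[0,\infty)$, taking the value $0$, such that*

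$$\big\|L_\nu^a\,e^{-z_lt}-z_l^{-1}e^{-z_lt}\big\|_\infty\le\varepsilon,\qquad l=1,\dots,k.\tag{11}$$

*Proof.* Fix $h,\eta>0$ and an integer $n\ge1$. We choose probability measures $\sigma_0,\dots,\sigma_n$ with disjoint finite supports $G_j\subset D$ such that the functions $\Pi_j=\int\ell_y\,d\sigma_j(y)$ satisfy

$$|\Pi_j-\tfrac12|\le\eta\ \text{ on }G_i\ \ (i<j),\qquad|\Pi_j|\le\eta\ \text{ on }G_i\ \ (i>j).\tag{12}$$

Suppose the measures with index less than $j$ have been chosen. Each $\Pi_i$ is continuous and vanishes at $a$. So there is an open neighborhood $U$ of $a$ that misses the earlier supports and on which

$$|\Pi_i|\le\eta\ \ (i<j),\qquad\left|\frac{K(\cdot,a)}{K(a,a)}-1\right|\le\eta.$$

Take $\sigma_j$ from Lemma 9, with this $U$, with $O=\bigcup_{i<j}G_i$, and with accuracy $\eta/2$. This gives (12).

Now set

$$d\nu(y)=\frac{2h}{K^a(y,y)}\sum_{j=0}^nd\sigma_j(y),\qquad t=jh\ \text{ on }G_j.$$

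For $x\in G_i$ and $z>0$,

$$L_\nu^ae^{-zt}(x)=2h\sum_{j=0}^ne^{-zjh}\Pi_j(x).$$

By (12) and $|\Pi_i|\le\Lambda$, this differs from $h\sum_{j=i+1}^ne^{-zjh}$ by at most $2h\Lambda+2h(n+1)\eta$. The latter sum is within $h$ of

$$\int_{ih}^{nh}e^{-zs}\,ds=\frac{e^{-zt(x)}-e^{-znh}}{z}.$$

Thus the left side of (11) is at most

$$h(2\Lambda+1)+\frac{e^{-z_lnh}}{z_l}+2h(n+1)\eta.$$

Choose first $h$ small, then $n$ large, and then $\eta$ small. □

## 5. Resolvent Estimates

In this section $K(x,y)=1+\min\{x,y\}$ on $[0,1]$. The complexified space $\mathscr H_K$ is $H^1[0,1]$, with

$$\langle u,v\rangle_K=u(0)\overline{v(0)}+\int_0^1u'\,\overline{v'}\,dx,\qquad\|u\|_\infty^2\le2\|u\|_K^2.$$

For $L=L_\nu$, conjugation shows that $\|R(\zeta)\|=\|R(\bar\zeta)\|$. Put

$$Q_\theta(W)=\sup\{\|R(e^{-i\theta})\|:\ \nu([0,1])=W\}.$$

**Proposition 11.** *As $W\to\infty$, with constants depending only on $\theta$,*

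$$Q_\theta(W)\asymp W^{(1-\sin\theta)/2}\quad(0<\theta<\pi/2),\qquad Q_{\pi/2}(W)\asymp\sqrt{\log W}.$$

*For $\pi/2<\theta<\pi$, $Q_\theta(W)$ is bounded.*

*Proof. Upper bounds.* Let $|f|\le1$ and $u=R(e^{-i\theta})f$. Then $u=e^{i\theta}L(u-f)$, which defines $u$ as an element of $\mathscr H_K$. For every $v\in\mathscr H_K$,

$$\langle u,v\rangle_K=e^{i\theta}\int(u-f)\bar v\,d\nu.$$

Take $q\ge2$, $\tau\in(0,\infty]$, and $v=hu$ with $h=\min\{|u|,\tau\}^{q-2}$. We obtain

$$E:=\langle u,v\rangle_K=e^{i\theta}(J-r),\qquad J=\int h|u|^2d\nu,\qquad|r|\le\int|u|^{q-1}d\nu.\tag{13}$$

Where $0<|u|<\tau$, write $u'\bar u/|u|=u_1+iu_2$ with $u_1,u_2$ real. Then

$$u'\overline{v'}=h\big((q-1)u_1^2+u_2^2+i(q-2)u_1u_2\big).$$

Almost everywhere else, $u'\overline{v'}=h|u'|^2$. So $u'\overline{v'}$ has real part at least $h|u'|^2$. It also lies in the sector $|\arg w|\le\theta_q$, where

$$\tan\theta_q=\frac{q-2}{2\sqrt{q-1}},\qquad\text{that is,}\qquad\sin\theta_q=1-\frac2q.$$

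The term $u(0)\overline{v(0)}$ is nonnegative, so $E$ lies in the same sector.

First take $\tau=\infty$ and $\theta_q<\theta$, and put $s=\sin\min\{\theta-\theta_q,\pi/2\}$. The distance from $e^{i\theta}J$ to the sector is $sJ$. By (13) and Hölder's inequality, $sJ\le|r|\le J^{1-1/q}W^{1/q}$. Therefore

$$\int|u|^q\,d\nu\le s^{-q}W,\qquad|E|\le2s^{-q}W.\tag{14}$$

On the other hand,

$$\operatorname{Re}E\ge\frac4{q^2}\big\||u|^{q/2}\big\|_K^2\ge\frac{2}{q^2}\|u\|_\infty^q.$$

Since $q^{2/q}\le3$, it follows that

$$\|u\|_\infty\le3W^{1/q}/s.\tag{15}$$

For $\theta>\pi/2$, let $q\to\infty$ in (15). For $\theta=\pi/2$, we have $s=2\sqrt{q-1}/q\ge q^{-1/2}$, and we take $q=2+\log W$. This proves the upper bounds in these two cases.

For $\theta<\pi/2$, choose $q>2$ with $\theta_q=\theta$, so that $1/q=(1-\sin\theta)/2$. We may assume $u\neq0$ and take $\tau=\|u\|_\infty/2$.

The map $w\mapsto-\operatorname{Im}(e^{-i\theta}w)$ is nonnegative on the sector and equals $w\sin\theta$ for $w\ge0$. Apply it to (13), and keep only the contributions to $E$ from points where $|u|>\tau$. This gives

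$$\tfrac12\tau^q\sin\theta\le\tau^{q-2}\sin\theta\,\big\|(|u|-\tau)_+\big\|_K^2\le\int|u|^{q-1}d\nu.$$

By (14) with the smaller exponent $\max\{2,q-1\}$, the last integral is at most $CW$. Hence $\|u\|_\infty\le C'W^{1/q}$.

*Lower bounds.* For $c>0$, let

$$d\nu=c\,x^{-2}dx\ \text{ on }[\delta,1],\qquad\delta=\frac{c}{c+W}.$$

This measure has mass $W$. Suppose $u\in C^2[0,1]$ vanishes on $[0,\delta]$ and $u'(1)=0$. Integration by parts gives $u=L(Au)$, where $Au=-x^2u''/c$. Hence $R(\zeta)(u-\zeta Au)=u$, and

$$Q_\theta(W)\ge\frac{\|u\|_\infty}{\|u-e^{-i\theta}Au\|_\infty}.\tag{16}$$

For $\theta<\pi/2$, take

$$c=\frac{\cos\theta}2,\qquad\gamma=\frac{1-\sin\theta+i\cos\theta}{2},\qquad U(x)=(1-\gamma)x^\gamma-\gamma x^{1-\gamma}.$$

Then $\gamma(1-\gamma)=ce^{i\theta}$, so $AU=e^{i\theta}U$. Also $U'(1)=0$ and $|U(1)|=1$.

Put $u(x)=\chi(x/\delta)U(x)$, where $\chi$ is smooth, vanishes on $[0,1]$, and equals one on $[2,\infty)$. The function $u-e^{-i\theta}Au$ is supported in $[\delta,2\delta]$. It is $O(\delta^{\operatorname{Re}\gamma})$ there, because $\operatorname{Re}\gamma<1/2$. Since $\delta\asymp1/W$, (16) gives the required bound.

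For $\theta=\pi/2$, take $n=\log W\ge1$ and $c=n^{-1/2}$, so that $\delta\le e^{-n}$. Put

$$u(x)=\chi\big((\log x)/n\big)\,x^{ic},$$

where $\chi$ is now a fixed smooth function with compact support in $(-1,0)$ and $\|\chi\|_\infty=1$. In the variable $y=\log x$,

$$cAu=u_y-u_{yy}=icu+O(1/n).$$

Thus $Au=iu+O(n^{-1/2})$, and (16) gives $Q_{\pi/2}(W)\ge c'\sqrt n$ for a constant $c'>0$. □

*Remark 12.* The angle $\theta_q$ is the one found by Liskevich and Perelmuter [7] for symmetric sub-Markovian semigroups on $L^q$. It is known to be sharp for that class [8]. The truncation at height $\tau$ lets us use the critical value of $q$ itself, so that no logarithm is lost in (6).

## 6. Total Bound

*Proof of Theorem 3.* We may assume $N:=N_K^0(\varphi)<\infty$ for the lower bound. Lemma 6 gives $\Lambda_K\le N$, so Section 4 applies. Fix the point $a$ of Lemma 9. By Lemmas 6 and 7, every operator $L=L_\nu^a$, with $\nu$ finitely supported in $X\setminus\{a\}$, satisfies

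$$\|\varphi(sL)\|\le N,\qquad\|\varphi_1(sL)\|\le\Lambda_K,\qquad s>0.\tag{17}$$

We first smooth the filter. Let $g_b$ be the centered Gaussian density with variance $b$, and put

$$\psi_b(\mu)=\int_{\mathbb R}\varphi(e^s\mu)g_b(s)\,ds=\int_{\mathbb R}\varphi(e^s)g_b(s-\log\mu)\,ds.$$

The first expression and (17) give $\|\psi_b(L)\|\le N$. The second extends $\psi_b$ to a bounded holomorphic function on $\mathbb C\setminus(-\infty,0]$.

For $w>0$, put $d(\mu)=\psi_b(\mu)-\psi_b(w)$. Then

$$\frac{d(\mu)}{\mu-w}=-\frac{d(\mu)}{w(1+\mu)}+\frac{(1+w)\,\mu\,d(\mu)}{w(\mu-w)(1+\mu)}.$$

When $\mu$ is replaced by $L$, the first term is bounded independently of $\nu$ by (17). The second term is a regular function, so Lemma 8 bounds it as well. Therefore

$$\|\psi_b(L)f-\psi_b(w)f\|_\infty\le C\|Lf-wf\|_\infty,\tag{18}$$

where $C$ is independent of $\nu$ and $f$.

Now fix real numbers $c_1,\dots,c_k$ and positive numbers $z_1,\dots,z_k$. Take $\nu$ and $t$ from Proposition 10. Apply $\psi_b(L)$ to $\sum_lc_le^{-z_lt}$, use (18) with $w=1/z_l$ on each term, and evaluate at a point where $t=0$. This yields

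$$\Big|\sum_lc_l\psi_b(1/z_l)\Big|\le N\sup_{s\ge0}\Big|\sum_lc_le^{-z_ls}\Big|+C'\varepsilon,$$

where $C'$ is independent of $\varepsilon$. Letting $\varepsilon\to0$ and then $b\to0$, we obtain

$$\Big|\sum_lc_l\varphi(1/z_l)\Big|\le N\sup_{s\ge0}\Big|\sum_lc_le^{-z_ls}\Big|.$$

So the assignment $e^{-zs}\mapsto\varphi(1/z)$ defines a linear functional of norm at most $N$ on a subspace of $C_0[0,\infty)$. The Hahn–Banach and Riesz theorems give a measure $\omega$ satisfying (4), with total variation at most $N$. This proves (5).

Finally, suppose $\Lambda_K=1$ and (4) holds. Since $\varphi(0)=0$, the measure $\omega$ has no atom at zero. For $t>0$, the filter $E_t(\mu)=e^{-t/\mu}$ is the bounded pointwise limit of $\varphi_1(n\mu/t)^n$. By Lemma 7, $E_t(L_\nu)$ is thus a strong $L^2$ limit of $L^\infty$ contractions.

The unit ball of $L^\infty$ is closed in $L^2$, so $\|E_t(L_\nu)\|\le1$. Integrating against $\omega$ gives $\|\varphi(L_\nu)\|\le\|\varphi\|_*$. □

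*Proof of Corollary 4.* For $0<\alpha<2$ with $\alpha\ne1$, put $\xi=e^{i\pi/\alpha}$ and

$$k_\alpha(s)=\frac{\sin\pi\alpha}{\pi}\cdot\frac{s^{\alpha-1}}{1+2s^\alpha\cos\pi\alpha+s^{2\alpha}}.$$

Cauchy's formula on the slit plane gives the classical representation [9, 10]

$$\frac1{1+z^\alpha}=\int_0^\infty\frac{s}{s+z}\,k_\alpha(s)\,ds-\mathbf 1_{\{\alpha>1\}}\,\frac2\alpha\operatorname{Re}\frac{\xi}{z-\xi},\qquad z>0.\tag{19}$$

(i) For $\alpha<1$, the function $k_\alpha$ is positive, and letting $z\to0$ shows that its integral is one. So $\varphi_\alpha$ is an average of the filters $\varphi_1(s\,\cdot)$. Lemma 7 gives $N_K(\varphi_\alpha)\le\Lambda_K$ for $\alpha\le1$, and (5) gives the reverse inequality.

(ii) Here $\operatorname{Re}\xi<0$, and (19) shows that $\omega$ has the density

$$\int_0^\infty se^{-st}k_\alpha(s)\,ds-\frac2\alpha\operatorname{Re}(\xi e^{\xi t}).$$

The function $k_\alpha$ is negative, with integral $1-2/\alpha$. So the first term has $L^1$ norm $2/\alpha-1$. The second term has $L^1$ norm

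$$\frac2\alpha\int_0^\infty e^{t\cos(\pi/\alpha)}\left|\cos\Big(\frac\pi\alpha+t\sin\frac\pi\alpha\Big)\right|dt.$$

This is finite. Since $|\cos|$ has mean $2/\pi$, it is asymptotic, as $\alpha\uparrow2$, to

$$\frac{2}{\pi|\cos(\pi/\alpha)|}\sim\frac8{\pi^2(2-\alpha)}.$$

The measure $\omega$ has total mass one. If $V_\alpha=1$, it would be a probability measure with mean $\lim_{z\to0}(1-\varphi_\alpha(1/z))/z=0$. This is impossible, because $\omega$ has no atom at zero. The remaining assertions follow from Theorem 3.

(iii) The Laplace transform of a finite measure is holomorphic in the open right half-plane and continuous on its closure. For $\alpha\ge2$, the function $1/(1+z^\alpha)$ has a pole in that closure. The function $1-e^{-1/z}$ has no limit at zero along the imaginary axis. Hence $\|\varphi\|_*=\infty$ in both cases.

To obtain a single marginal, note that $\psi(\mu)=\varphi(\mu)/\mu$ is continuous on $[0,\infty)$. For $f\in C(X)$,

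$$\varphi(L_K/\lambda)f=\lambda^{-1}\psi(T_{\rho_X}/\lambda)\int f(y)K_y\,d\rho_X(y)\in\mathscr H_K.$$

This depends continuously on $\rho_X$ in the weak topology. Let $\mathscr O_n$ be the set of marginals for which some $\varphi(L_K/\lambda)$ has norm greater than $n$ on $C(X)$. By this continuity, $\mathscr O_n$ is open.

To see that it is dense, let $\rho_0$ be a marginal with finite support $S$. Choose an uncountable compact subset of $X\setminus S$. Theorem 3, applied to $K^S$ on this subset, gives a finitely supported $\nu$ with $\|\varphi(L_\nu^S)\|>n$. By (7) and Tietze's extension theorem,

$$\frac{\tau\rho_0+\nu}{\tau+\nu(X)}\in\mathscr O_n$$

for large $\tau$. These marginals converge to $\rho_0$.

The marginals with full support also form a dense $G_\delta$ set. By Baire's theorem, one of them lies in every $\mathscr O_n$. The uniform boundedness principle then gives $f_\rho\in C(X)$, which we may scale so that $|f_\rho|\le M$, with

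$$\sup_{\lambda>0}\|\varphi(L_K/\lambda)f_\rho\|_\infty=\infty.$$

These norms are bounded when $\lambda$ is bounded away from zero, so the divergence occurs as $\lambda\to0$.

Lastly, $e^{-L_K/\lambda}$ is the average of $(I-\eta L_K)^k$ over a Poisson variable $k$ with mean $1/(\eta\lambda)$. Bounded gradient descent iterates would therefore make the gradient flow bounded. □

*Proof of Theorem 5.* For $\alpha<2$, the upper bound follows from Corollary 4. The marginal $\delta_0$ gives the lower bound $\varphi_\alpha(1/\lambda)\ge1/2$ for $\lambda\le1$.

Let $\alpha\ge2$ and $L=L_K/\lambda$, whose measure has mass $W=1/\lambda$. The poles $\zeta_1,\dots,\zeta_P$ of $\varphi_\alpha$ in the slit plane are the points $e^{i(2j+1)\pi/\alpha}$ with $|2j+1|<\alpha$. Label them so that $\zeta_1=e^{-i\pi/\alpha}$. The residue at $\zeta_j$ is $\zeta_j/\alpha$, so

$$\varphi_\alpha(\mu)-\frac1\alpha\sum_{j=1}^P\frac\mu{\mu-\zeta_j}-\Big(1-\frac P\alpha\Big)\varphi_1(\mu)$$

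is regular. Lemmas 7 and 8 give

$$\|\varphi_\alpha(L)\|\le C\Big(1+\max_j\|R(\zeta_j)\|\Big).\tag{20}$$

For the reverse inequality, put

$$g(\mu)=\frac{c\,\mu\prod_{j=2}^P(\mu-\zeta_j)}{(1+\mu)^{P+1}},$$

with $c$ chosen so that $g(\zeta_1)=\alpha$. Both $g$ and

$$\frac\mu{\mu-\zeta_1}-\varphi_\alpha(\mu)g(\mu)-\varphi_1(\mu)$$

are regular. Hence

$$\|R(\zeta_1)\|\le C\big(1+\|\varphi_\alpha(L)\|\big).\tag{21}$$

By Proposition 11, the fastest growth among the poles occurs at the angle $\pi/\alpha$. Taking suprema over $\rho_X$ in (20) and (21) shows that the left side of (6) is of order $Q_{\pi/\alpha}(1/\lambda)$, as claimed. □

*Remark 13.* The upper bound in Theorem 3 is the classical Hille–Phillips calculus [11]. It is well known that this calculus is sharp for the shift semigroup, and the behavior of $e^{-1/z}$ is familiar from the inverse generator problem [12]. The new point is Proposition 10. It reproduces the shift approximately inside every strictly positive definite Mercer kernel with $\Lambda_K<\infty$ on an uncountable space, although each operator $L_\nu$ is self-adjoint.

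Uniform boundedness of interpolation was raised as a problem in [13], and it is established for certain kernels and quasi-uniform nodes in [14, 15]. The closest work on population operators is [16]. It bounds $\|\varphi_1(L_K/\lambda)\|$ logarithmically for Fourier eigenbases with monotone spectra under the uniform marginal, and it constructs Fourier-diagonal kernels with polynomial growth. Those results concern ridge regression for a fixed marginal. Theorem 3 treats all continuous filters and all marginals, and its lower bound holds for every admissible kernel. We know of no earlier version of it, or of the orders in (6).

*Remark 14.* By continuity, the weights in $N_K^0$ can be taken rational. Thus (5) also applies to the fitted values of empirical spectral algorithms, in the worst case over samples with bounded outputs and possibly repeated inputs.

Some hypotheses on $K$ and $X$ are needed. The constant kernel, and a diagonal kernel on a finite set, both give $N_K(\varphi)=\sup|\varphi|$.

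When $1<\Lambda_K<\infty$ and $1<\alpha<2$, we have proved only a lower bound for $N_K(\varphi_\alpha)$. Our results also concern inequality (2) alone: they do not decide whether the learning rate of [1] holds by a different argument.

## References

[1] C. Wang and W. Nie, "Constructive analysis for least squares regression with generalized K-norm regularization," *Abstract and Applied Analysis*, vol. 2014, Article ID 458459, 2014.

[2] F. Bauer, S. Pereverzev, and L. Rosasco, "On regularization algorithms in learning theory," *Journal of Complexity*, vol. 23, pp. 52–72, 2007.

[3] G. Song, H. Zhang, and F. J. Hickernell, "Reproducing kernel Banach spaces with the ℓ¹ norm," *Applied and Computational Harmonic Analysis*, vol. 34, pp. 96–116, 2013.

[4] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra and Its Applications*, vol. 139, pp. 165–170, 1990.

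[5] M. Mutný, M. Dereziński, and A. Krause, "Convergence analysis of block coordinate algorithms with determinantal sampling," in *Proceedings of AISTATS*, 2020.

[6] M. Haase, *The Functional Calculus for Sectorial Operators*, Birkhäuser, 2006.

[7] V. A. Liskevich and M. A. Perelmuter, "Analyticity of submarkovian semigroups," *Proceedings of the American Mathematical Society*, vol. 123, pp. 1097–1104, 1995.

[8] J. Voigt, "The sector of holomorphy for symmetric submarkovian semigroups," in *Functional Analysis (Trier, 1994)*, pp. 449–453, de Gruyter, 1996.

[9] T. Kato, "Note on fractional powers of linear operators," *Proceedings of the Japan Academy*, vol. 36, pp. 94–96, 1960.

[10] R. Gorenflo and F. Mainardi, "Fractional calculus: integral and differential equations of fractional order," in *Fractals and Fractional Calculus in Continuum Mechanics*, pp. 223–276, Springer, 1997.

[11] E. Hille and R. S. Phillips, *Functional Analysis and Semi-Groups*, American Mathematical Society, 1957.

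[12] A. M. Gomilko, H. Zwart, and Yu. Tomilov, "Inverse operator of the generator of a C₀-semigroup," *Sbornik: Mathematics*, vol. 198, pp. 1095–1110, 2007.

[13] E. Vazquez and J. Bect, "Pointwise consistency of the kriging predictor with known mean and covariance functions," arXiv:0912.1479, 2009.

[14] T. Hangelbroek, F. J. Narcowich, and J. D. Ward, "Kernel approximation on manifolds I: bounding the Lebesgue constant," *SIAM Journal on Mathematical Analysis*, vol. 42, pp. 1732–1760, 2010.

[15] T. Ehring, M.-P. Vogel, and B. Haasdonk, "Escaping the native space of Sobolev kernels by interpolation," arXiv:2512.07262, 2025.

[16] D. Maran and C. Szepesvári, "Sharper guarantees for misspecified kernelized bandit optimization," arXiv:2605.05967, 2026.
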